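# How Bayesian is the bias of a Hebbian line attractor? Bounds that hold at every learning rate and input gain

Claude

*Autonomous unpublished manuscript*

Verstynen and Sabes (2011b) found in simulations that a line-attractor network, after batch Hebbian learning, is biased toward its training targets in nearly the same way as a Bayesian estimator. Here we ask how poor this agreement can become, and whether it is ever perfect. We analyze their continuous model, with normally distributed targets and a noise-free input, without approximating its steady state. We show that the relative bias of every steady state lies within $0.072+d^2/6$ of a Bayesian curve with no fitted parameters, where $d$ is the distance from the input to the mean target in units of the tuning width $w$. This holds at all learning rates, input gains and target variances. The prior variance of that curve grows as the 3/2 power of the target variance. We next show that, at small $d$, projecting onto the untrained attractor underestimates the bias whenever the target variance is below $2w^2$. Finally, when the variance equals $2w^2$, the bias in the limit $d\to0$ depends on the gain exactly as a Bayesian estimator's does. No other target distribution, normal or not, has this property at all small learning rates.

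Hebbian learning in a line attractor was proposed by Verstynen and Sabes (2011a) as a source of adaptive priors in reaching. In a companion note (2011b), they simulated a simplified network and found that its bias, plotted against input gain, is closely fitted by a Bayesian model. They explained the trends with an approximate steady state, which they observed to give too little bias. This leaves open whether the good fit is a property of the network or of the parameters that were simulated.

To decide this we need control of the true steady state, even when learning is strong enough to deform it. We proceed in two steps. We first show that every steady state is a positive mixture of Gaussians with a narrow range of widths. We then trace the center of each Gaussian back to its two sources, the input and the training mean, which gives an exact formula for the bias.

*The network and its learned weights.* The model is

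$$\frac{dU}{dt}=-\frac U\tau+\int (W_0+\Delta W)(c,c')X(c')\,dc'+A_Ie^{-(c-z_I)^2/4w^2},\qquad X=\frac{U^2}{b\int U^2}, \tag{1}$$

with $c\in\mathbb R$ and $W_0=e^{-(c-c')^2/2w^2}$. Batch learning gives $\Delta W=\beta E[X_z(c)X_z(c')]$. Here $bX_z$ is the normal density with mean $z$ and variance $w^2$, and the targets $z$ are drawn from $N(z_0,\sigma^2_{targ})$.

We place the origin at $z_0$ and measure $c$, $t$ and $U$ in units of $w$, $\tau$ and $\tau\sqrt{4\pi}/b$. Four parameters remain:

$$d=\frac{z_I-z_0}{w},\qquad S=\frac{\sigma^2_{targ}}{w^2},\qquad A=bA_I,\qquad \lambda=\frac{\beta}{2\sqrt2\,\pi b^2w^2}.$$

Let $g_u$ be the centered normal density with variance $u$, and let $p=N(0,S)$. Equation 1 becomes $dU/dt=-U+T(U)$, where

$$T(U)=K_0X+\lambda K_1X+Ag_2(c-d),\qquad X=U^2/N,\qquad N=\int U^2,$$

$$K_0(c,c')=2^{-1/2}g_1(c-c'),\qquad K_1(c,c')=\sqrt{2\pi}\int g_1(c-z)g_1(c'-z)\,p(dz). \tag{2}$$

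Both kernels are multiples of

$$\exp\left(-\tfrac{\alpha}{2}(c^2+c'^2)+\gamma cc'\right), \tag{3}$$

with $\alpha=\gamma=1$ for $K_0$, and $\alpha=(1+S)/(1+2S)$, $\gamma=S/(1+2S)$ for $K_1$.

A steady state is any nonzero $U\in L^2$ with $T(U)=U$. Its population-vector readout is $\hat z=\int cX\,dc$, and for $d\ne0$ its relative bias is $B=(d-\hat z)/d$. A Bayesian (MAP) estimator with a normal likelihood of precision $A$ and a normal prior of precision $\Pi$ has $B=\Pi/(A+\Pi)$. We therefore define the network's effective prior precision as

$$\Pi=\frac{AB}{1-B}.$$

The bias curve is Bayesian to the extent that $\Pi$ does not depend on $A$.

*Bias of the trained network.* Three functions of the target variance appear in the results:

$$\bar P=\frac{\sqrt3}{(S+6/5)^{3/2}},\qquad P_\infty=\frac14\left(\frac{16}{6+5S}\right)^{3/2},\qquad P_0=\frac14\left(\frac3{1+S}\right)^{3/2}.$$

The second comes from the approximation of Verstynen and Sabes (2011b, Equation 8), which requires $dU/dt$ to be orthogonal to the line attractor. With the bump held at its pre-learning width, that condition reads

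$$A(d-z)e^{-(d-z)^2/8}=\lambda P_\infty\, z\,e^{-z^2/(2S+12/5)}, \tag{4}$$

so it predicts $\Pi\to\lambda P_\infty$ as $d\to0$.

We will prove the following for all $A>0$, $\lambda>0$ and $S\ge0$.

**(i)** *Steady states exist. Each is a positive mixture of Gaussians with centers between $0$ and $d$, and with variances between $2$ and $\min(4,1+S/2)$.*

**(ii)** *For $d\neq0$, every steady state has $0<B<1$ and*

$$\tfrac34\bar P\,e^{-2d^2/3}\ \le\ \min(P_0,P_\infty)\,e^{-2d^2/3}\ \le\ \frac\Pi\lambda\ \le\ \tfrac43\bar P\,e^{d^2/5}. \tag{5}$$

*The factor $\min(P_0,P_\infty)$ cannot be increased for any $S$, and $3/4$ is the best constant valid for all $S$.*

**(iii)** *If $S<2$, then $\lim_{d\to0}\Pi>\lambda P_\infty$, so Equation 4 underestimates the bias at small separations. If $S>2$, the inequality is reversed for each $A$ once $\lambda$ is small enough.*

**(iv)** *If $S=2$ and $d\ne0$, every steady state satisfies*

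$$\left|B-\frac{\lambda}{\lambda+4A}\right|\le\frac{d^2}{24}. \tag{6}$$

*Conversely, let $p$ in Equation 2 be any probability distribution, and follow the steady state that continues the untrained bump. Suppose there is a function $\Pi_*(\lambda)$ such that, for each $A$ and all sufficiently small $\lambda$,*

$$\hat z=\frac{A\,d}{A+\Pi_*(\lambda)}+o(d)\quad\text{as }d\to0.$$

*Then $p=N(0,2)$.*

**(v)** *For $|d|$ below a threshold depending on $A$, $\lambda$ and $S$, the steady state is unique and locally exponentially stable in $L^2$.*

Since $0<dB/d\log\Pi\le1/4$, Equation 5 gives

$$\left|B-\frac{\lambda\bar P}{A+\lambda\bar P}\right|\le\frac14\log\frac43+\frac{d^2}6<0.072+\frac{d^2}{6}. \tag{7}$$

At the separation used in the original simulations, $d=1/16$, the right side is below 0.073. No choice of learning rate or target variance could have produced a bias curve far from a Bayesian one in this model.

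The dependence on target variance is a different matter. The original fit took the prior variance to be a linear function $L(S)$, whereas Equation 5 makes it comparable to $(S+6/5)^{3/2}$. No linear map works for all $S$. Indeed, fix $\lambda$ and $d$, set $A=(\lambda\bar P/L)^{1/2}$ and let $S\to\infty$. The network's bias tends to 0, while the fitted bias tends to 1.

*The steady state as a mixture of Gaussians.* By reflection we may take $d\ge0$. Write $[m,u]$ for the function $g_u(c-m)$, $\langle f,h\rangle$ for $\int fh$, and $x\|y$ for $xy/(x+y)$. We use $v$ for the variance of a component of $X$, and always put $V=1+v$. Each operation of the network takes Gaussians to Gaussians:

$$[m_1,u_1]\,[m_2,u_2]=g_{u_1+u_2}(m_1-m_2)\left[\frac{u_2m_1+u_1m_2}{u_1+u_2},\ u_1\|u_2\right],$$

$$K_0[m,v]=2^{-1/2}[m,V],\qquad K_1[m,v]=\frac{e^{-m^2/2(V+S)}}{\sqrt{V+S}}\left[\frac{Sm}{S+V},\ 1+S\|V\right]. \tag{8}$$

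Say that a finite positive measure $\mu$ on the pairs $[m,u]$ represents $U$ if $U=\int f\,\mu(df)$. Then $X$ is represented by the probability measure $\nu$ that gives the normalized product of $f_1$ and $f_2$ the weight $N^{-1}\langle f_1,f_2\rangle\mu(df_1)\mu(df_2)$. Applying $K_0+\lambda K_1$ to each component of $\nu$, and adding an atom of mass $A$ at $[d,2]$, gives a measure $\Phi(\mu)$ that represents $T(U)$.

The map $\Phi$ preserves the variance range $1\le u\le4$, and is weakly continuous on nonzero measures with that range. It also preserves the compact convex set of such measures that have centers between $0$ and $d$ and mass between $A$ and $A+1+\lambda$. The Schauder–Tychonoff theorem gives a fixed point, and hence a steady state.

Now let $U$ be any steady state. Each $K_j(\cdot,c')$ is a Gaussian with variance between 1 and 2, so $U=T(U)$ has a representing measure with $1\le u\le4$. The set of all such measures is convex and weakly closed. It is compact, because its members have mass $\int U$ and satisfy $\mu(|m|>R)\le2\int_{|c|>R}U$. Since $\Phi$ preserves this set, $U$ is represented by some $\mu$ with $\Phi(\mu)=\mu$. We fix this $\mu$ from now on.

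We first locate its variances. Let $u_-\le2\le u_+$ be the extreme variances in its support. If $u_-<2$, Equation 8 forces

$$u_-\ge1+S\|V\ge1+\tfrac12\min(S,V),\qquad V=1+u_-/2.$$

The case $V\le S$ would give $u_-\ge2$, so $u_-\ge1+S/2$. Likewise, $S\|V\le\frac12\max(S,V)$ shows that $u_+>2$ implies $u_+\le1+S/2$.

We next locate its centers. Let $\varphi$ be bounded, continuous and nondecreasing, and zero exactly between $0$ and $d$. For Gaussians $f,h$ of any amplitude, put $J(f,h)=\varphi(M)\int f'h$, where $M$ is the center of $fh$. Every triple product has $\int(f_1f_2f_3)'=0$, so symmetry among the three factors gives

$$\iint J(f,h)\,\mu(df)\,\nu(dh)=0. \tag{9}$$

The integrand is bounded. Split $\mu=\Phi(\mu)$ into its three parts. The input part has integrand

$$\tfrac A2\,\varphi(M)(d-M)\,\langle[d,2],h\rangle\le0.$$

The part from $K_j$ is an integral over two components $h,k$ of $\nu$, which we symmetrize. If $(M,M')$ is the mean of the density proportional to $h(c)K_j(c,c')k(c')$, Equation 3 gives

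$$\frac{J(K_jk,h)+J(K_jh,k)}{\langle h,K_jk\rangle}=-\gamma\big(\varphi(M)-\varphi(M')\big)(M-M')-(\alpha-\gamma)\big(M\varphi(M)+M'\varphi(M')\big)\le0.$$

By Equation 9, all three integrands vanish almost everywhere. The input integrand is strictly negative if $h$ is centered to the right of $d$. The Hebbian integrand, for which $\alpha>\gamma$, is strictly negative if $h$ and $k$ are both centered to the left of $0$. Thus the centers of $\nu$ lie between $0$ and $d$, and by Equation 8 so do those of $\mu$. This proves (i).

*An exact formula for the bias.* For Gaussians $h$ and $f$ of any amplitude, with variances $y$ and $u$, define

$$C(h,f)=\frac{\langle h,f\rangle}{y+u}.$$

Let $\psi_0(dh)=(2y/N)\,\mu(dh)$, and let $m$ and $u$ denote the center and variance of $f$. The product rule in Equation 8, with symmetry between its two factors, gives

$$\iint C\,d\psi_0\,d\mu=1,\qquad\iint mC\,d\psi_0\,d\mu=\hat z,\qquad\iint\frac u2\,C\,d\psi_0\,d\mu=\int v\,d\nu. \tag{10}$$

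A component of $\mu$ that is not the input has the form $f=K_j(f_1f_2)$. Its center is a weighted average of the centers $m_1,m_2$ and the training mean:

$$m=\theta_1m_1+\theta_2m_2+\theta_0\cdot0,\qquad\theta_0+\theta_1+\theta_2=1.$$

The weights depend only on variances, with $\theta_0=0$ for $j=0$ and $\theta_0=V/(V+S)$ for $j=1$.

The key step is that the weight passed to $f_1$ is again of the form $C$. Let $h=[s,y]$. The Gaussian $\tilde h=f_2K_jh$ has some center $\tilde s$ and variance $\tilde y$, and $\chi=\partial\tilde s/\partial s\ge0$ does not depend on $f_1$. Because $K_j$ is symmetric, $\langle h,f\rangle=\langle\tilde h,f_1\rangle$. Applying $\partial_s\partial_{m_1}\log$ to both sides gives $\theta_1/(y+u)=\chi/(\tilde y+u_1)$. Therefore

$$\theta_1\,C(h,f)=\chi\,C(\tilde h,f_1). \tag{11}$$

The same identity holds with $f_1$ and $f_2$ exchanged.

Define $\psi_{n+1}$ by giving the normalized $\tilde h$ the weight $(2\lambda^j/N)\,\chi\,\langle f_2,K_jh\rangle\,\mu(df_2)\,\psi_n(dh)$, summed over $j=0,1$. Put

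$$a(h)=A\,C(h,[d,2]),\qquad b(h)=\lambda\int\frac V{V+S}\,C(h,K_1k)\,\nu(dk),$$

$$a_n=\int a\,d\psi_n,\quad b_n=\int b\,d\psi_n,\quad R_n=\iint C\,d\psi_n\,d\mu,\quad Z_n=\iint mC\,d\psi_n\,d\mu.$$

Substituting $\mu=\Phi(\mu)$ into $R_n$ and $Z_n$ and using Equation 11, we obtain

$$R_n=a_n+b_n+R_{n+1},\qquad Z_n=d\,a_n+Z_{n+1}.$$

The centers of $\psi_n$ stay between $0$ and $d$. Writing $Y=1+y$, the variances evolve by $\tilde y=u_2\|Y$ or $\tilde y=u_2\|(1+S\|Y)$. By (i) and induction,

$$\begin{aligned}S\le2:&\quad \tfrac32+\tfrac S4\le V\le2,\quad\tfrac32\le Y\le3,\quad\text{and } Y\le\tfrac{11}5\text{ for }n\ge1;\\ S\ge2:&\quad2\le V\le\min\left(3,\tfrac32+\tfrac S4\right),\quad2\le Y\le5.\end{aligned} \tag{12}$$

On these compact ranges $C$ is bounded above and away from zero for normalized Gaussians. Hence $a_n\ge\varepsilon R_n$ for some $\varepsilon>0$ independent of $n$, so $R_n\to0$ and $Z_n\to0$. Since $R_0=1$ and $Z_0=\hat z$,

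$$1-B=\sum_{n\ge0}a_n,\qquad B=\sum_{n\ge0}b_n. \tag{13}$$

In words, a line of descent traced backward from the readout ends either at the input or at the training mean, and the bias is the probability of the second outcome. In particular $0<B<1$.

We cannot compute the measures $\psi_n$, but both sums in Equation 13 use the same ones. It is therefore enough to compare $a(h)$ with $b(h)$. For $k=[m,v]$, put $\Delta=YV+S(Y+V)$. Gaussian integration gives

$$a(h)=\frac{A\,e^{-Q_I}}{\sqrt{2\pi}\,(Y+1)^{3/2}},\qquad\langle h,K_1k\rangle=\frac{e^{-Q_0}}{\sqrt{2\pi\Delta}},$$

$$Q_I=\frac{(d-s)^2}{2(Y+1)},\qquad Q_0=\min_z\left(\frac{(z-s)^2}{2Y}+\frac{(z-m)^2}{2V}+\frac{z^2}{2S}\right).$$

If $S=0$, we set $z=0$ and omit the last term. The variances of $h$ and $K_1k$ sum to $\Delta/(V+S)$, so

$$\frac{b(h)}{a(h)}=\frac\lambda A\int r(Y,V)\,e^{Q_I-Q_0}\,d\nu,\qquad r(Y,V)=V\left(\frac{Y+1}{YV+S(Y+V)}\right)^{3/2}. \tag{14}$$

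Thus $\Pi/\lambda$ is an average of $r\,e^{Q_I-Q_0}$ over the ranges in Equation 12. These ranges do not involve $A$ or $\lambda$, which is why the bias curve stays close to a Bayesian one.

*Bounds on the effective prior.* Since $Y,V\ge3/2$, we have $0\le Q_I\le d^2/5$ and $0\le Q_0\le2d^2/3$. Note also that $r(3,2)=P_\infty$ and $r(2,2)=P_0$. We will use

$$\frac r{\bar P}=\frac V{\sqrt3}\left(\frac{Y+1}{Y+V}\cdot\frac{S+6/5}{S+Y\|V}\right)^{3/2},$$

$$\partial_Y\log r=\frac{3\,(S\|V-1)}{2(Y+1)(Y+S\|V)},\qquad\partial_V\log r=\frac1V-\frac3{2(V+S\|Y)}. \tag{15}$$

The first inequality in Equation 5 holds because $P_\infty/\bar P=16/(5\sqrt{15})>3/4$ and $P_0/\bar P=\frac34\big((S+\frac65)/(S+1)\big)^{3/2}$.

Suppose first that $S\ge2$. Then $r$ is nondecreasing in $Y$, and $5\|V>6/5$, so

$$\frac r{\bar P}\le\frac V{\sqrt3}\left(\frac6{5+V}\right)^{3/2}\le\frac98.$$

Also, $r(2,V)$ is nondecreasing for $V\le4S/(S+2)$. This covers the range in Equation 12, because $4S/(S+2)$ is concave, increasing, and equal to $3/2+S/4$ at $S=2$ and $S=6$. Hence $r\ge P_0$, and Equation 5 follows for $S\ge2$.

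At $S=2$ we have $V=2$, so $r=1/4$ for every $Y$. Since $Y\ge2$, we have $Q_I\le d^2/6$. Moreover, $4Q_0$ is at most the sum of squared deviations of $s,m,0$ from their mean, which is at most $2d^2/3$. Thus $|\log(4\Pi/\lambda)|\le d^2/6$, which gives Equation 6. This variance is special because $K_1g_1=g_2/2$: the learned weights return a bump of exactly the width that the input and the original weights produce.

Now suppose that $S<2$. Then $Y\|V\le6/5$, so $r/\bar P$ is at most its value at $S=0$:

$$\frac r{\bar P}\le\frac1{\sqrt{3V}}\left(\frac{6(Y+1)}{5Y}\right)^{3/2}\le\frac43.$$

The lower bound takes more care, since $r$ can fall slightly below $P_\infty$. We show that the terms with $n\ge1$ more than compensate for this.

Here $1-S\|V\ge(2-S)/(2+S)$, so $r$ decreases in $Y$. Integrating Equation 15 from $11/5$ to $3$ gives

$$r(Y,V)\ge e^Gr(3,V)\quad\text{for }Y\le\tfrac{11}5,\qquad G=\frac{3(2-S)}{32(2+S)}. \tag{16}$$

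We claim also that

$$\int\log r(3,V)\,d\nu\ge\log P_\infty-\tfrac34GR_1. \tag{17}$$

For $S\le1$ this is immediate, because $2(S\|3)\le3/2\le V$ makes $r(3,V)$ nonincreasing in $V$. For $1\le S<2$ we have $S\|3\le7/10+S/4\le V-4/5$, and so

$$\partial_V\log r(3,V)\le\frac1V-\frac3{4V-8/5}\le\frac1{32}.$$

The last step is equivalent to $(V-2)(V-32/5)\ge0$. Under the probability measure $C\,d\psi_0\,d\mu$, the input part has mass $a_0$ and variance $u=2$. On the remaining part, $1-u/2\le(2-S)/4$ and $\theta_0\le2/(2+S)$. By Equation 10 and $R_1=1-a_0-b_0$,

$$\int(2-V)\,d\nu\le(1-a_0)\frac{2-S}4,\qquad R_1\ge(1-a_0)\frac S{2+S}.$$

The integral in Equation 17 therefore falls below $\log P_\infty$ by at most

$$\frac{(1-a_0)(2-S)}{128}\le\frac{(2+S)^2}{12S}\,GR_1\le\frac34GR_1,$$

as claimed.

Put $\omega=(\lambda/A)P_\infty\exp(-2d^2/3-3GR_1/4)$, and let $a_+$ and $b_+$ be the sums of $a_n$ and $b_n$ over $n\ge1$. Equations 14, 16 and 17 and Jensen's inequality give $b_0\ge\omega a_0$ and $b_+\ge\omega e^Ga_+$. It follows that

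$$\omega(1-B)\le B-(1-e^{-G})b_+\qquad\text{and}\qquad B\ge\omega(1-B)+\omega(e^G-1)a_+.$$

Taking logarithms,

$$\log\frac B{\omega(1-B)}\ge(1-e^{-G})\max\left(\frac{b_+}B,\frac{a_+}{1-B}\right)\ge(1-e^{-G})R_1,$$

because $R_1=a_++b_+$ is a weighted average of the two ratios. Since $G\le3/32$, we have $1-e^{-G}\ge0.95\,G$. Hence

$$\Pi\ge\lambda P_\infty\exp\left(\frac{GR_1}5-\frac{2d^2}3\right).$$

This completes Equation 5. The $K_0$ part of $\mu$ has mass $2^{-1/2}$ and $\theta_0=0$, so $R_1$ stays bounded away from zero as $d\to0$. This proves the first half of (iii). The limit there exists because the proof of (v) below gives a steady state that is smooth in $d$.

*Training distributions of arbitrary shape.* Now let $p$ be any probability distribution. Both kernels in Equation 2 are bounded by $e^{-(c-c')^2/4}$. Hence $T$ and $\hat z$ are smooth in $(U,\lambda,d)$, for $U\ne0$, on the space where $(1+|c|)U\in L^2$.

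At $\lambda=0$, the untrained bump $U_0=(A+2^{-1/2})\,g_2(c-d)$ is a steady state, with $X_0=g_1(c-d)$. The derivative of $T$ there is the compact operator

$$Df=\frac2N\Big(K_0(U_0f)-\langle U_0,f\rangle K_0X_0\Big).$$

On polynomial multiples of $U_0$ this operator is triangular, as in Fung et al. (2010). Its diagonal entries are $0$ in degree zero and $2^{1-n}\rho$ in degree $n\ge1$, where $\rho=1/(1+\sqrt2A)$.

We use the following fact twice. If $D$ is compact and $\limsup\|D^nf\|^{1/n}\le\rho$ for a set of $f$ with dense span, then the spectral radius of $D$ is at most $\rho$. This is because the spectral projection for any eigenvalue of larger modulus must vanish on that set. Here it shows that $1-D$ is invertible. The implicit function theorem gives a smooth branch of steady states, on which

$$\partial_\lambda\hat z\big|_{\lambda=0}=\sum_{n\ge0}\langle\xi_0,D^nK_1X_0\rangle,\qquad\xi_0=\frac2N(c-d)U_0.$$

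On functions odd about $d$, the transpose of $D$ is $\xi\mapsto(2/N)U_0K_0\xi$. Its iterates on $\xi_0$ are $\xi_n=-\kappa_n\,g'_{y_n}(c-d)$, where

$$y_{n+1}=2\|(1+y_n),\qquad y_n=1+\frac3{4^{n+1}-1}.$$

Since $DU_0'=\rho U_0'$, we have $\langle\xi_n,-U_0'\rangle=\rho^n$. This fixes $\kappa_n=\sqrt{2\pi}\,(1-\rho)\rho^n(y_n+2)^{3/2}/A$. By Equation 2,

$$\langle\xi_n,K_1X_0\rangle=2\kappa_n(y_n+3)^{-3/2}\,(g_{y_{n+1}}*p)'(d).$$

Using $y_{n+1}+2=4(y_n+2)/(y_n+3)$, we arrive at

$$\partial_\lambda\hat z\big|_{\lambda=0}=\frac{\sqrt{2\pi}}{4A}\sum_{n\ge1}(1-\rho)\rho^{n-1}(y_n+2)^{3/2}\,(g_{y_n}*p)'(d). \tag{18}$$

Weak learning thus moves the readout up the gradient of a smoothed copy of $p$, and the input gain sets the amount of smoothing.

Under the hypothesis of (iv), the sum in Equation 18 vanishes at $d=0$, and its slope there is the same for all $\rho\in(0,1)$. Comparing power series coefficients in $\rho$ gives a constant $\kappa$ such that

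$$(g_y*p)'(0)=0,\qquad(g_y*p)''(0)=\kappa\,g''_{y+2}(0)$$

at every $y=y_n$ with $n\ge1$. These points accumulate at 1, and both sides are analytic for $\operatorname{Re}y>0$, so the identities hold for all $y>0$. Integrating the second from $y$ to infinity with the heat equation gives $(g_y*p)(0)=\kappa g_{y+2}(0)$. That is,

$$\int z\,e^{-z^2/2y}\,p(dz)=0,\qquad\int e^{-z^2/2y}\,p(dz)=\kappa\sqrt{\frac y{y+2}}.$$

Letting $y\to\infty$ shows that $\kappa=1$. By uniqueness of Laplace transforms, $p$ is symmetric and $z^2$ has the same law as under $N(0,2)$. This proves (iv).

For $p=N(0,S)$, Equation 18 gives

$$\lim_{\lambda\to0}\lim_{d\to0}\frac\Pi\lambda=\frac14\sum_{n\ge1}(1-\rho)\rho^{n-1}\left(\frac{y_n+2}{y_n+S}\right)^{3/2}.$$

The $y_n$ decrease from $y_1=6/5$ to 1. The right side therefore tends to $P_\infty$ as $A\to\infty$ and to $P_0$ as $A\to0$. Since $P_0/\bar P\to3/4$ as $S\to\infty$, this proves both sharpness claims in (ii). For $S>2$ the right side is strictly below $P_\infty$, which completes (iii).

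*Uniqueness and stability.* We return to normal targets and first set $d=0$. By (i), every steady state is a multiple of $U_\eta=\int e^{-qc^2/2}\eta(dq)$ for a probability measure $\eta$ on $q_0\le q\le2q_0$. Here $q_0=1/2$ if $S\le2$, and $q_0=1/4$ otherwise.

In $N\,T(U_\eta)$, each pair $q,q'$ contributes three Gaussians. With $x=q+q'$, they have heights $H_j(x)\propto(\alpha_j+x)^{-1/2}$ and precisions $\hat q_j(x)$ in the same range as $q$. For the two kernels, $\hat q_j=\alpha_j-\gamma_j^2/(\alpha_j+x)$ by Equation 3. For the input, $\alpha_j=0$ and $\hat q_j=1/2$. In all three cases $0\le\alpha_j\le1$ and $0\le x\hat q_j'/\hat q_j\le\alpha_j/(\alpha_j+x)$. Dividing by the total height $H$ defines a map $\eta\mapsto\Psi\eta$. We show that it contracts the Wasserstein-1 distance in the variable $\log q$.

Let $\phi$ be 1-Lipschitz in $\log q$, and put $\bar\phi=\int\phi\,d\Psi\eta$. The first variation of $\bar\phi$ with respect to $\eta$ is the function

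$$\Gamma(q)=\frac2H\int\sum_jH_j(x)\big(\phi(\hat q_j(x))-\bar\phi\big)\,\eta(dq').$$

We have $|\phi-\bar\phi|\le\log2$ and $H\ge\int\sum_jH_j(2q_0+q')\,\eta(dq')$. So $|q\Gamma'(q)|$ is at most the maximum of

$$F=\sqrt{\frac{\alpha+q'+2q_0}{\alpha+x}}\cdot\frac qx\cdot\frac{2\alpha+x\log2}{\alpha+x}.$$

Rescale so that $q_0=1$ and $0\le\alpha\le4$. Each factor is nonincreasing in $q'$, so we may take $q'=1$. As a function of $\alpha/(\alpha+x)$, $\log F$ has slope at least $(2-\log2)/2-1/4>0$, so we may take $\alpha=4$. Then

$$(5+q)\,\partial_q\log F=\frac{5+q}{q(1+q)}+\frac{(5+q)\log2}{8+(1+q)\log2}-\frac32\ge\frac76+\frac25-\frac32>0,$$

so we may take $q=2$. This gives $F\le2(8+3\log2)/21<0.96$. Integrating along the segment between two measures shows that $\Psi$ is a contraction with constant 0.96. The steady state $U$ at $d=0$ is therefore unique.

Let $D$ now be the derivative of $T$ at $U$. It is compact on $L^2$ and preserves parity. The map $T$ is unchanged by rescaling its argument, and $\eta\mapsto T(U_\eta)$ is Lipschitz into $L^2$. Applying the contraction to $U+\epsilon e^{-qc^2/2}$ and letting $\epsilon\downarrow0$ gives $\|D^ne^{-qc^2/2}\|=O(0.96^n)$ for $q_0\le q\le2q_0$. These Gaussians span a dense subspace of the even functions, so the spectral radius there is at most 0.96.

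On odd functions, $Df=(2/N)K(Uf)$ with $K=K_0+\lambda K_1$. Its nonzero eigenvalues are those of the symmetric operator $(2/N)\sqrt U K\sqrt U$. For $c,c'>0$ we have $K(c,c')>K(c,-c')$, so the spectral radius $\varrho$ is an eigenvalue whose left eigenfunction $\xi$ is positive on $c>0$. Differentiating $U=T(U)$ in $c$ and using Equation 3 gives

$$(1-D)(-U')=-Ag_2'+\frac\lambda{1+2S}\int(c+c')K_1(c,c')X(c')\,dc'.$$

Both $-U'$ and the right side are positive for $c>0$. Pairing with $\xi$ shows that $\varrho<1$.

The steady state is thus exponentially stable, and it continues to a smooth, stable branch for small $d$. By (i), all steady states with $|d|\le1$ lie in a compact subset of $L^2\setminus\{0\}$. As $d\to0$ they must approach $U$, and so they lie on this branch. This proves (v).

These results have several limits. They concern batch learning and a noise-free input, and do not address cumulative trial-by-trial learning or the variance of the readout. Equation 7 is informative only for separations of about two tuning widths or less. We have not shown convergence from arbitrary initial conditions, and we do not claim that the constants $4/3$ and 0.072 are optimal.

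We close by comparing these results with earlier analyses. Wu and Amari (2005) linked associative learning in this network to Bayesian estimation under the assumption of small inputs and small learning effects. The factor $(S+6/5)^{-3/2}$ is already implicit in the approximate solution of Verstynen and Sabes (2011b, Equation 9); our contribution is that it governs the true steady state at any learning strength. Fung et al. (2010) developed a systematic Hermite expansion about the untrained bump, and our weak-learning calculation uses their spectrum. Kilpatrick (2018) and Eissa and Kilpatrick (2023) derived history-dependent biases in related neural fields by reducing them to an equation for the bump position. Emina and Kropff (2026) obtained Hebbian equilibria for translation-invariant training by matching Gaussian widths, which is also what happens here at $S=2$. Unfolding a Gaussian fixed point into a sum over paths is familiar from Gaussian belief propagation (Weiss and Freeman, 2001; Malioutov et al., 2006), and Equation 9 adapts the usual energy proof of a maximum principle. To our knowledge, no earlier work bounds the departure from Bayesian bias uniformly in learning rate and gain, or identifies the training distribution for which it vanishes.
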